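# Sharp Autocorrelation Asymptotics for the Multiple-Try PMMH Algorithm with an Independent Proposal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kamihigashi and Watanabe (2016) showed that the autocorrelations of their multiple-try PMMH algorithm vanish for bounded parameters as the number $I$ of parameter particles grows. We determine when and how fast they vanish, for a fixed model with positive, nonconstant importance weights. (i) For a parameter whose sampled values have finite variance, the autocorrelations at fixed iterations vanish if and only if a truncated posterior second moment is slowly varying. (ii) In stationarity, for any parameter with finite posterior variance, we find the exact order at each lag with no moment condition on the weights, and the exact leading term if the weights have finite variance. (iii) For such a parameter, the autocorrelation time is either infinite for all $I$ or exceeds 1 by asymptotically twice the rejection probability. (iv) If the weights have finite variance and the posterior has no atoms, the first $J$ samples are asymptotically i.i.d. from the posterior in total variation if and only if $J=o(\sqrt I)$.

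**Keywords:** multiple-try method; particle marginal Metropolis-Hastings; autocorrelation; slow variation; state space models

## 1 Introduction

The particle marginal Metropolis-Hastings (PMMH) algorithm of Andrieu et al. (2010) is a standard tool for Bayesian inference in state space models, but its output can be strongly autocorrelated. When parameters are drawn from an independent proposal, one remedy is to run many particle filters in parallel and select among them, in the spirit of the multiple-try method of Liu et al. (2000).

Kamihigashi and Watanabe (2016) propose such an algorithm, MTiPMMH. They analyze it through a static version, MTiMH, which appears in Martino et al. (2016) and is a form of particle independent Metropolis-Hastings. They prove that as the number $I$ of parameter particles grows, the acceptance probability tends to 1 and the autocorrelations of bounded parameters tend to 0. These results concern fixed iterations and give no rate. They do not cover two of the three parameters in the authors' own experiments.

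Much is known about related algorithms. Liu (1996), Smith and Tierney (1996), and Wang (2022) give exact analyses of the independence sampler. Yang and Liu (2023) and Bertholom et al. (2026) find the geometric rates of other multiple-try samplers with bounded weights. Glatt-Holtz et al. (2026) study limits of multiproposal kernels as the number of proposals grows.

Three lines of work are closest to ours. First, Deligiannidis et al. (2026) treat MTiMH under moment conditions on the weights. They give upper bounds on the distance to stationarity and on the probability of $s$ consecutive rejections. With $p\ge2$ moments, the latter bound has order $I^{-\min\{s,p\}/2}$ (their Proposition 4.2). Second, Deligiannidis and Lee (2018) characterize the functions with finite autocorrelation time under an independence sampler, and bound that time from both sides. Third, Pitt et al. (2012) express the autocorrelation time through rejection probabilities when the proposal is perfect and the likelihood noise is independent of the parameter. Middleton et al. (2019, Section 3.2) use this as a heuristic for particle independence samplers, and Albergo et al. (2019) likewise measure autocorrelation by runs of rejections.

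In this paper we replace the bounded support assumption with a condition that is necessary and sufficient whenever the correlations are defined. We then prove that in stationarity, runs of rejections account for all but a vanishing fraction of the autocorrelation, uniformly over lags and square-integrable functions. This leads to the exact order of the stationary autocorrelation at each fixed lag, and to the leading correction to every finite autocorrelation time. None of these results needs a moment of the weights beyond the first. For weights with finite variance we also obtain exact constants and, for atomless targets, the limiting distance between the whole output and an i.i.d. sample.

Our arguments start from the formula of Smith and Tierney (1996) for the transition probabilities. We combine it with three classical devices: a concentration function inequality (Petrov, 1975), the separation of large summands by truncation (e.g., Nagaev, 1979), and a Tauberian argument of Karamata's type (Bingham et al., 1987).

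Section 2 fixes notation. Section 3 states the results for static models, and Section 4 carries them over to state space models. Section 5 treats a stochastic volatility model, and Section 6 discusses the scope of the results. The main proofs are in the appendices.

## 2 Preliminaries

For a measure $\nu$ we write $\nu(h)=\int h\,d\nu$ and $\nu(h;A)=\int_Ah\,d\nu$. All functions are measurable. We use $\wedge$ and $\vee$ for minimum and maximum, and $x_+=x\vee0$. Total variation distance is the largest difference between the probabilities of an event.

Limits are taken as $I\uparrow\infty$ unless stated otherwise. For positive quantities, $x\sim y$ means $x/y\to1$, and $x\asymp y$ means that $x/y$ is eventually bounded away from 0 and $\infty$.

### 2.1 The MTiMH Algorithm

Let $q$ be a probability measure on a measurable space $\Theta$. The target is $\pi(d\theta)=w(\theta)q(d\theta)$. The following assumption is in force throughout.

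**Assumption 2.1.** The weight $w:\Theta\to(0,\infty)$ satisfies $q(w)=1$ and is not $q$-a.s. constant.

The normalization is harmless, since Algorithm 1 uses only ratios of weights. If $w$ is constant, the output is exactly i.i.d. We let $\sigma^2=q(w^2)-1\in(0,\infty]$.

**Algorithm 1: MTiMH.** For $j=1,2,\dots$:

1. Draw $\theta^1,\dots,\theta^I$ independently from $q$, and let $w^i=w(\theta^i)$.
2. Let $\theta_j^*=\theta^i$ with probability proportional to $w^i$, and let $W_j^*=I^{-1}\sum_iw^i$.
3. If $j=1$, let $(\theta_1,W_1)=(\theta_1^*,W_1^*)$.
4. If $j\ge2$, let $(\theta_j,W_j)=(\theta_j^*,W_j^*)$ with probability $1\wedge(W_j^*/W_{j-1})$. Otherwise let $(\theta_j,W_j)=(\theta_{j-1},W_{j-1})$.

Let $S_n$ be a sum of $n$ independent weights drawn under $q$, and let $W=S_I/I$. The rejection probability at a state with average weight $v$ is

$$\lambda(v)=E(1-W/v)_+.$$

Let $Q$ be the law of $(\theta_1^*,W_1^*)$. The chain is an independence sampler with proposal $Q$ and stationary law $\Pi(d\theta,dv)=vQ(d\theta,dv)$. By exchangeability, $\Pi$ is the law of

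$$\bigl(\theta,\ (w(\theta)+S_{I-1})/I\bigr),\tag{1}$$

where $\theta$ has law $\pi$ and is independent of $S_{I-1}$. In integrals over states, $W$ denotes the second coordinate.

### 2.2 Measures of Dependence

For $j\in\mathbb N\cup\{\infty\}$ define

$$\rho_{j,s}(f)=Cor(f(\theta_j),f(\theta_{j+s})),\qquad H_{j,s}(h)=E[h(\theta_j)\lambda(W_j)^s].$$

Here $j=\infty$ refers to the chain started from $\Pi$. Thus $H_{j,s}(h)$ is the expectation of $h(\theta_j)$ on the event that the next $s$ proposals are all rejected.

Let $\mathcal F_j$ be the history up to iteration $j$. The largest correlation between $f(\theta_{j+1})$ and a square-integrable $\mathcal F_j$-measurable variable is

$$\rho_j^*(f)=\left[\frac{Var\,E[f(\theta_{j+1})|\mathcal F_j]}{Var\,f(\theta_{j+1})}\right]^{1/2}.$$

It bounds all autocorrelations and cross-correlations of $f(\theta_{j+1})$ with earlier samples.

We call $f$ *standardized* if $\pi(f)=0$ and $\pi(f^2)=1$. We call $f$ *admissible* if it is not a.s. constant and $Ef(\theta_1)^2<\infty$ for some $I$. Admissibility is necessary for $\rho_{1,s}(f)$ to be defined. It holds for every nonconstant $f$ with $q(f^2)<\infty$, as one sees by taking $I=1$. By Lemma B.1, it makes $Ef(\theta_j)^2$ finite for all $j\in\mathbb N$ once $I$ is large.

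## 3 Autocorrelations of MTiMH

Theorem 3.3 of Kamihigashi and Watanabe (2016) states that correlations between bounded coordinates at two fixed iterations tend to 0. Our first result identifies the exact condition. Define

$$V(x)=\pi(f^2;\,w\le x).$$

**Theorem 3.1.** *Let $f$ be admissible. Then $V$ is finite, and the following are equivalent:*

*(a) $V$ is slowly varying; that is, $V(2x)/V(x)\to1$ as $x\uparrow\infty$.*

*(b) $\rho_{j,s}(f)\to0$ for some $j,s\in\mathbb N$.*

*(c) $\rho_j^*(f)\to0$ for every $j\in\mathbb N$.*

*If $\pi(f^2)<\infty$, then $\sup_{j\in\mathbb N}\rho_j^*(f)\to0$. If $\pi(f^2)=\infty$, then $\lim_{j\uparrow\infty}\rho_{j,1}(f)=1$ for every sufficiently large $I$.*

*Proof.* See Appendix B. □

**Example 3.1.** Let $\pi$ be standard Cauchy and $f(\theta)=\theta$. If $q$ is standard normal, then $V(x)$ is asymptotic to a multiple of $\sqrt{\ln x}$. The autocorrelations therefore vanish, although $\pi(f^2)=\infty$.

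If instead $q$ has density proportional to $(1+\theta^2)^{-2}$, then $f$ is still admissible and $w=(1+\theta^2)/2$. The function $U$ of Appendix B equals $\sqrt{1+2x}-1$, and (13) gives $\rho_{1,1}(f)\to1/\sqrt6$. Thus the acceptance probability can tend to 1 while the autocorrelation stays positive.

The next result reduces autocorrelations to rejections. Let $\tilde w$ have the law of $w$ under $\pi$, independently of $S_{I-1}$, and define

$$\eta_I=\sup_uP(u-\tilde w<S_{I-1}\le u).$$

**Theorem 3.2.** *(a) For all $I,s\in\mathbb N$ and all standardized $f$,*

$$(1-\sqrt{\eta_I})\,\rho_{\infty,s}(f)\le H_{\infty,s}(f^2)\le\rho_{\infty,s}(f).$$

*Moreover $\eta_I\to0$, and $\eta_I=O(I^{-1/2})$ if $\sigma<\infty$.*

*(b) If $f$ and $g$ are standardized and admissible, there is a sequence $\delta_I\to0$ such that, for all large $I$ and all $j,s\in\mathbb N$,*

$$|Cov(f(\theta_j),g(\theta_{j+s}))-H_{j,s}(fg)|\le\delta_IH_{j,s}(1+|f|+|g|).$$

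*Proof.* See Appendix C. □

To state the rates, for $I\ge2$ let $a_I$ be the unique positive solution of

$$I\,q\bigl((w/a_I)^2\wedge1\bigr)=1.\tag{2}$$

Let $\tau=w/(w+I)$, with $\tau^\infty=0$, and define

$$A_{j,s}=I\,q\bigl(\tau^s(1-\tau^j);\,w>a_I\bigr),\qquad B_{j,s}(h)=\pi\bigl(h\,\tau^s(1-\tau^j)\bigr).$$

Finally, for a standard normal variable $\zeta$, let

$$\psi(x)=E(x-\zeta)_+,\qquad c_s=E[\psi(\zeta)^s].$$

In particular $c_1=1/\Gamma(1/2)\approx0.564$.

**Theorem 3.3.** *Let $f$ be standardized, and fix $s\in\mathbb N$.*

*(a) With no further condition on the weights,*

$$\rho_{\infty,s}(f)\asymp(a_I/I)^s+A_{\infty,s}+B_{\infty,s}(f^2).$$

*(b) If $\sigma<\infty$, then*

$$\rho_{\infty,s}(f)\sim c_s\sigma^sI^{-s/2}+A_{\infty,s}+B_{\infty,s}(f^2).$$

*(c) If $f$ is also admissible, then (a) and (b) hold with $j$ in place of the index $\infty$, uniformly in $j\in\mathbb N$, up to an additive term $o(B_{j,s}(1))$.*

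*Proof.* See Appendix D. □

The three terms correspond to three causes of a run of rejections: an ordinary fluctuation of the average weight, a large weight on an unselected particle, and a large weight on the selected particle. Only the last depends on $f$.

**Corollary 3.1.** *Let $f$ be standardized, and fix $s\in\mathbb N$.*

*(a) Suppose that $\sigma<\infty$. Then $I^{s/2}\rho_{\infty,s}(f)\to c_s\sigma^s$ if and only if, as $x\uparrow\infty$,*

$$q(w>x)=o(x^{-1-s/2})\quad\text{and}\quad\pi(f^2;\,w>x)=o(x^{-s/2}).\tag{3}$$

*If (3) holds and $f$ is admissible, then $I^{s/2}\rho_{j,s}(f)\to c_s\sigma^s$ uniformly in $j$.*

*(b) Suppose that $f$ is bounded and that $q(w>x)\asymp x^{-\alpha}$ as $x\uparrow\infty$. Then, uniformly in $j\in\mathbb N\cup\{\infty\}$,*

$$\rho_{j,s}(f)\asymp\begin{cases}I^{-\min\{s/2,\ \alpha-1\}}&\text{if }\alpha>2,\\ I^{-\min\{s(1-1/\alpha),\ \alpha-1\}}&\text{if }1<\alpha<2.\end{cases}$$

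*Proof.* See Appendix D. □

Since Theorem 3.2 is uniform in the lag, it can be summed over lags. Let

$$r_I=\Pi(\lambda(W))=E(W-W')_+$$

be the stationary rejection probability, where $W'$ is an independent copy of $W$.

**Theorem 3.4.** *Let $f$ be standardized. If $\pi(wf^2)<\infty$, then the autocorrelation time satisfies*

$$1+2\sum_{s=1}^\infty\rho_{\infty,s}(f)=1+(2+o(1))\,r_I.$$

*Otherwise it is infinite for every $I$. We always have $r_I\to0$, and $r_I\sim c_1\sigma/\sqrt I$ if $\sigma<\infty$.*

*Proof.* See Appendix E. □

The finiteness criterion is due to Deligiannidis and Lee (2018). The new part is the expansion, whose leading correction does not depend on $f$ even when $\sigma=\infty$.

The last result of this section says for how long the output remains almost i.i.d.

**Theorem 3.5.** *Suppose that $\sigma<\infty$, and let $g:\Theta\to\mathbb R^n$ have an atomless law $\pi_g$ under $\pi$. Let $\Delta_J$ be the total variation distance between the law of $(g(\theta_1),\dots,g(\theta_J))$ and $\pi_g^{\otimes J}$. Then*

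$$\sup_{J\in\mathbb N}\left|\Delta_J-\left(1-e^{-c_1\sigma J/\sqrt I}\right)\right|\to0.$$

*In particular, if $J$ varies with $I$, then $\Delta_J\to0$ if and only if $J=o(\sqrt I)$.*

*Proof.* See Appendix F. □

## 4 Autocorrelations of MTiPMMH

Consider a state space model with Euclidean parameter $\vartheta$, states $x_{1:T}$, and fixed data $y_{1:T}$. Each try of MTiPMMH draws $\vartheta$ from a density $q_0$ and runs a particle filter with $K$ state particles and multinomial resampling. The filter returns a likelihood estimate $\hat p$ and a path $x_{1:T}$ selected according to its final weights. The normalized weight of the try is

$$w=\frac{p(\vartheta)\,\hat p}{q_0(\vartheta)\,p(y_{1:T})}.$$

MTiPMMH is Algorithm 1 with $\theta=(\vartheta,x_{1:T},\hat p)$, where $q$ is the law of one try.

**Assumption 4.1.** The prior, model, and proposal densities are positive and finite, $p(y_{1:T})\in(0,\infty)$, and $w$ is not a.s. constant.

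**Theorem 4.1.** *Under Assumption 4.1, for any fixed $K\in\mathbb N$, all results of Section 3 hold for MTiPMMH, and the law of $(\vartheta,x_{1:T})$ under $\pi$ is the posterior. In particular, let $f(\vartheta)$ have finite, positive variance under both $q_0$ and the posterior. Then:*

*(a) $\sup_{j\in\mathbb N}\rho_j^*(f)\to0$.*

*(b) If $w$ is bounded, then $I^{s/2}\rho_{j,s}(f)\to c_s\sigma^s$ for each $s$, uniformly in $j$, and the autocorrelation time is $1+(2c_1\sigma+o(1))/\sqrt I$.*

*Proof.* The particle filter is unbiased in the sense that, for $h\ge0$,

$$E[\hat p\,h(x_{1:T})|\vartheta]=\int h(x_{1:T})\,p(x_{1:T},y_{1:T}|\vartheta)\,dx_{1:T};$$

see Del Moral (2004, Proposition 7.4.1) and Andrieu et al. (2010). Hence $q(w)=1$ and $\pi$ has the stated marginal, so Assumption 2.1 holds. The function $f$ is admissible, and standardizing it changes no correlation. Part (a) follows from Theorem 3.1. Part (b) follows from Corollary 3.1(a) and Theorem 3.4. □

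## 5 A Stochastic Volatility Model

The experiments of Kamihigashi and Watanabe (2016, Section 5) use the model

$$x_t=\gamma x_{t-1}+\sigma_x\epsilon_t',\qquad y_t=\sigma_y\exp(x_t)\epsilon_t,$$

with standard normal shocks and gamma priors on $1/\sigma_x^2$ and $1/\sigma_y^2$. They observe that the autocorrelation times of $\mu=\ln\sigma_y^2$ and $\beta_x=1/\sigma_x^2$ tend to fall with $I$. Both parameters are unbounded, so their theorem does not apply.

Suppose that $q_0$ is the prior, that states are proposed from the model dynamics, and that no $y_t$ is zero. Every centered normal density is at most $1/|y_t|$ at $y_t$. Hence $\hat p\le\prod_t|y_t|^{-1}$, and $w$ is bounded.

The parameters $\mu$, $\beta_x$, and $\gamma\in(-1,1)$ have finite prior variance, and thus finite posterior variance. Theorem 4.1(b) therefore applies to all three. Their autocorrelation times share the expansion $1+(2c_1\sigma+o(1))/\sqrt I$.

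## 6 Discussion

The statement that MTiPMMH produces almost i.i.d. samples has several meanings, and our results separate them. For admissible functions, vanishing correlation at fixed iterations is equivalent to slow variation of $V$. Uniformity over iterations is equivalent to finite posterior variance. For standardized $f$, the autocorrelation time tends to 1 exactly when $\pi(wf^2)<\infty$. Under the hypotheses of Theorem 3.5, closeness of the whole output to an i.i.d. sample requires $I$ to be much larger than $J^2$.

Some limits of scope should be noted. The model, the data, and $K$ are held fixed. Theorem 3.3 is for a fixed lag, and it gives only the order when $\sigma=\infty$. Outside stationarity it carries the extra remainder in part (c), which is negligible in the cases covered by Corollary 3.1.

## Appendix A The Distribution of the Chain

In the appendices, $c$ and $C$ are positive constants that do not depend on $I$ or $j$, and $I$ is taken large where needed. Let $\mu_j$ be the law of $(\theta_j,W_j)$, and let $\mathcal P$ be the transition kernel. Define

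$$G(u)=\Pi(W\le u),\qquad\Pi_u=\Pi(\,\cdot\,|W\le u),\qquad d_I=E(1-W)_+.$$

The law of large numbers gives $d_I=E(W-1)_+\to0$. The total variation distance between $Q$ and $\Pi$ is $d_I$. By invariance of $\Pi$, every $\mu_j$ is within $d_I$ of $\Pi$.

We use the following concentration inequality for sums of i.i.d. nonconstant variables (Petrov, 1975, Chapter III). There is $C$, depending only on the law of $w$, such that

$$\sup_uP(u\le S_n\le u+x)\le C(1+x)/\sqrt n\qquad(x\ge0,\ n\in\mathbb N).\tag{4}$$

By Fubini's theorem, $\lambda(v)=\int_0^vG(u)u^{-2}du$. Thus $\lambda$ is a continuous distribution function whose measure gives no mass to $\{G=0\}$. The next lemma is the formula of Smith and Tierney (1996); we include a short proof.

**Lemma A.1.** *For $j,s\in\mathbb N$ and $g\ge0$,*

$$\mathcal P^sg(\theta,v)=\lambda(v)^sg(\theta)+\int_v^\infty\Pi_u(g)\,d\lambda^s(u).\tag{5}$$

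*Moreover $\mu_j=\int\Pi_u\,d\lambda^j(u)$. Its density with respect to $\Pi$ is $D_j(W)$, where*

$$D_j(v)=\int_v^\infty j\lambda(u)^{j-1}u^{-2}du.$$

*Proof.* Let $\mathcal P_u$ be the kernel that draws from $\Pi_u$ if the current average weight is at most $u$, and stays put otherwise. Accepted moves from average weight $v$ to average weight $v'$ have $\Pi$-density $1/(v\vee v')=\int_{v\vee v'}^\infty u^{-2}du$. Hence $\mathcal P=\int\mathcal P_u\,d\lambda(u)$, and similarly $Q=\int\Pi_u\,d\lambda(u)$.

We have $\mathcal P_u\mathcal P_{u'}=\mathcal P_{u\vee u'}$ and $\Pi_u\mathcal P_{u'}=\Pi_{u\vee u'}$. The claims follow because the maximum of $s$ independent draws from $\lambda$ has distribution function $\lambda^s$. □

Set $D_\infty=1$ and $t(y)=y/(1+y)$, so that $\tau=t(w/I)$.

**Lemma A.2.** *For $v>0$,*

$$(1-d_I)(1\wedge v^{-1})\le1-\lambda(v)\le1\wedge v^{-1}.\tag{6}$$

*Uniformly in $j\in\mathbb N\cup\{\infty\}$, $v>0$, and $y\ge0$, with $R=(1+y)/v$,*

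$$(1-o(1))(1\wedge R)\le\frac{D_j(v)}{1-t(y)^j}\le(1+o(1))(1\vee R).\tag{7}$$

*Proof.* We have $1-\lambda(v)=E(W\wedge v)/v$. Then (6) follows from $W\wedge v\ge(W\wedge1)(v\wedge1)$ and $E(W\wedge v)\le1\wedge v$.

For (7) we may take $j<\infty$. The function $\chi(x)=1-(1-x)_+^j$ is concave and nondecreasing, with $\chi(0)=0$. Since $G\le1$,

$$D_j(v)\ge1-\lambda(v)^j\ge(1-d_I)\chi(1/v).$$

Let $v_0=1+\sqrt{d_I}$. Then $1-G(v_0)=E[W;W>v_0]\le v_0\sqrt{d_I}\to0$. For $v\ge v_0$,

$$D_j(v)\le(1-\lambda(v)^j)/G(v_0)\le\chi(1/v)/G(v_0).$$

For large $I$ we have $\lambda(v_0)\le1/2$, so $j\lambda^{j-1}\le1$ on $(0,v_0]$. Hence for $v<v_0$,

$$D_j(v)\le1/v-1/v_0+1/G(v_0)=(1+o(1))/v.$$

Finally put $x=1/(1+y)$, so that $1/v=Rx$ and $\chi(x)=1-t(y)^j\ge x$. The ratio $\chi(Rx)/\chi(x)$ lies between $1\wedge R$ and $1\vee R$, which gives (7). □

**Lemma A.3.** *Let $h\ge0$. If $\pi(h)<\infty$, then $\Pi(h;W\le1-\delta)$ is exponentially small in $I$ for each $\delta>0$. If $Eh(\theta_1)<\infty$ for some $I$, then $\Pi(h/W;W\le1/2)$ and $\sup_j\mu_j(h;W\le1/2)$ are exponentially small.*

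*Proof.* The weights are nonnegative with mean 1. By Chernoff's bound, $P(S_{I-k}\le(1-\delta)I)$ is exponentially small for each fixed $k$. The first claim now follows from (1).

Suppose that $Eh(\theta_1)=\Pi(h/W)$ has the finite value $C_0$ at $I=I_0$. Keep only the first $I_0$ weights in the factor $1/W$, and only the remaining weights in the event. This gives

$$\Pi(h/W;W\le1/2)\le(I/I_0)\,C_0\,P(S_{I-I_0}\le I/2).$$

The last claim follows since (7), with $y=0$, gives $D_j(v)\le2/v$ for $v\le1/2$. □

We also record a consequence of (1) and Jensen's inequality. The law of $\theta_1$ has $\pi$-density

$$E\bigl[I/(w(\theta)+S_{I-1})\bigr]\ge1-\tau(\theta).\tag{8}$$

## Appendix B Proof of Theorem 3.1

### B.1 Preliminary Lemmas

For $h\ge0$ let $M_j(h)=\pi(h(1-\tau^j))$. Note that $M_1(h)\le M_j(h)\le jM_1(h)$.

**Lemma B.1.** *Let $h\ge0$ satisfy $\pi(h)>0$, and suppose that $Eh(\theta_1)<\infty$ for some $I$. Then $M_j(h)<\infty$ for $j\in\mathbb N$. For each integer $s\ge0$, uniformly in $j\in\mathbb N$,*

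$$H_{j,s}(h)=\pi\bigl(h\tau^s(1-\tau^j)\bigr)+o(M_j(h)).\tag{9}$$

*Proof.* By (8), $M_1(h)$ is finite for one $I$, and hence for all $I$. It increases with $I$, so $M_j(h)$ is bounded away from 0. By Lemma A.3 we may therefore discard the event $W\le1/2$.

In (1), write $W=y+S_{I-1}/I$ with $y=w(\theta)/I$. The ratio $R=(1+y)/W$ satisfies $|R^{-1}-1|\le|S_{I-1}/I-1|$, and $R\le3$ when $W>1/2$. By Lemma A.2, the variable

$$1\{W>1/2\}\frac{D_j(W)\lambda(W)^s}{1-t(y)^j}-t(y)^s$$

is bounded and tends to 0 in probability, uniformly in $y$ and $j$. Take its expectation over $S_{I-1}$ and integrate against $h(1-\tau^j)\,d\pi$. □

Define $U(x)=\pi(f^2x/(w+x))$. This function is finite, increasing, and concave, and $V\le2U$. Also

$$U(I)=M_1(f^2),\qquad IU'(I)=\pi(f^2\tau(1-\tau)).$$

**Lemma B.2.** *$V$ is slowly varying if and only if $IU'(I)/U(I)\to0$.*

*Proof.* Since $U$ increases and $U'$ decreases, the latter condition is equivalent to $xU'(x)/U(x)\to0$ along the reals. Splitting the integral at $w=x$ gives $|U(x)-V(x)|\le2xU'(x)$. Concavity gives $U(2x)-U(x)\le xU'(x)$. Together these prove sufficiency.

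Conversely, let $V$ be slowly varying. By monotonicity, $V(xy)/V(x)\to1$ for each $y>0$. Iterating the bound $V(2x)\le\sqrt2\,V(x)$ gives $V(xy)/V(x)\le C\sqrt{1+y}$ for large $x$. By dominated convergence,

$$U(x)=\int_0^\infty V(xy)(1+y)^{-2}dy\sim V(x).$$

Hence $xU'(x)\le2[U(x)-U(x/2)]=o(U(x))$. □

### B.2 Completing the Proof of Theorem 3.1

We first find the variances. If $\pi(f^2)<\infty$, apply (9) with $s=0$ to $f^2$ and to the positive and negative parts of $f$. This gives

$$Ef(\theta_j)\to\pi(f),\qquad Ef(\theta_j)^2\to\pi(f^2),\qquad\text{uniformly in }j.\tag{10}$$

If $\pi(f^2)=\infty$, then $U(I)\to\infty$. For any random variable $X$ and any $\ell>0$,

$$E|X|\le\ell+[EX^2\,P(|X|>\ell)]^{1/2}.\tag{11}$$

Since $\mu_j$ is within $d_I$ of $\Pi$, (9) and (11) show that for fixed $j$,

$$(E|f(\theta_j)|)^2=o(U(I)),\qquad Var\,f(\theta_j)\sim M_j(f^2).$$

In both cases $Var\,f(\theta_j)\asymp U(I)$ for fixed $j$.

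*(a) implies (c).* We have

$$E[f(\theta_{j+1})|\mathcal F_j]-Ef(\theta_1)=\lambda(W_j)f(\theta_j)-E[f(\theta_{j+1}^*)1\{\text{rejection}\}|\mathcal F_j].$$

By the Cauchy-Schwarz inequality,

$$Var\,E[f(\theta_{j+1})|\mathcal F_j]\le2H_{j,1}(f^2)+2Ef(\theta_1)^2\,H_{j,1}(1).$$

By (9), $H_{j,1}(1)\le\pi(\tau)+o(1)\to0$ uniformly in $j$. For fixed $j$, (9) also gives $H_{j,1}(f^2)\le jIU'(I)+o(U(I))$. Lemma B.2 now yields (c).

If $\pi(f^2)<\infty$, then $H_{j,1}(f^2)\le\pi(f^2\tau)+o(1)\to0$ uniformly in $j$. With (10), this proves the uniform statement.

*(c) implies (b).* This follows from $|\rho_{j,s}(f)|\le\rho^*_{j+s-1}(f)$.

*(b) implies (a).* If $\pi(f^2)<\infty$, then (a) is automatic, so assume $\pi(f^2)=\infty$. Unless all $s$ proposals are rejected, $\theta_{j+s}$ is one of $\theta_{j+1}^*,\dots,\theta_{j+s}^*$. Each of these is independent of $\theta_j$ and has the law of $\theta_1$. Thus

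$$|E[f(\theta_j)f(\theta_{j+s})]-H_{j,s}(f^2)|\le s\,E|f(\theta_j)|\,E|f(\theta_1)|.\tag{12}$$

It follows that

$$\rho_{j,s}(f)=\frac{\pi(f^2\tau^s(1-\tau^j))}{[M_j(f^2)M_{j+s}(f^2)]^{1/2}}+o(1).\tag{13}$$

Apply Jensen's inequality under the probability measure $f^2(1-\tau)\,d\pi/U(I)$. The fraction in (13) is then at least $(j+s)^{-1}[IU'(I)/U(I)]^s$. Lemma B.2 gives (a).

*The last assertion.* Let $\pi(f^2)=\infty$, fix a large $I$, and let $j\uparrow\infty$. Since $\lambda^j\to0$ pointwise, Lemma A.1 shows that $\mu_j\to\Pi$ in total variation. Thus $e_j=Ef(\theta_j)^2\to\infty$, and $E|f(\theta_j)|=o(\sqrt{e_j})$ by (11).

Lemma A.2 gives $D_j(v)(1-\lambda(v))\le2/v$. Hence

$$e_j-2e_1\le H_{j,1}(f^2)\le e_{j+1}\le e_j+e_1.$$

Together with (12), this shows that $\rho_{j,1}(f)\to1$. □

## Appendix C Proof of Theorem 3.2

Let $k_u(\theta)=P(w(\theta)+S_{I-1}\le Iu)$. By (1), $\Pi(h;W\le u)=\pi(hk_u)$ for functions $h$ of $\theta$.

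### C.1 Proof of Part (a)

Let $F(u)=\pi(fk_u)$. From (5) and Fubini's theorem,

$$\rho_{\infty,s}(f)=H_{\infty,s}(f^2)+\int\frac{F(u)^2}{G(u)}\,d\lambda^s(u),$$

$$H_{\infty,s}(f^2)=\int\pi(f^2(1-k_u))\,d\lambda^s(u).$$

This gives $H_{\infty,s}(f^2)\le\rho_{\infty,s}(f)$. For the other inequality we may assume $\eta=\eta_I<1$. It suffices to show that whenever $G(u)>0$,

$$\frac{F(u)^2}{G(u)}\le\frac{\sqrt\eta}{1-\sqrt\eta}\,\pi(f^2(1-k_u)).\tag{14}$$

Let $\bar k=P(S_{I-1}\le Iu)$. Then $k_u\le\bar k$ and $\bar k-G(u)\le\eta$.

If $\bar k\le\sqrt\eta$, then $F(u)^2\le G(u)\pi(f^2k_u)\le G(u)\sqrt\eta$, while $\pi(f^2(1-k_u))\ge1-\sqrt\eta$. So (14) holds.

If $\bar k>\sqrt\eta$, then $G(u)\ge\sqrt\eta-\eta$. Since $\pi(f)=0$,

$$F(u)^2=\pi(f(\bar k-k_u))^2\le\pi(\bar k-k_u)\,\pi(f^2(\bar k-k_u))\le\eta\,\pi(f^2(1-k_u)).$$

Again (14) holds.

Finally, (4) gives $\eta_I\le\pi\bigl(1\wedge[C(1+w)/\sqrt{I-1}]\bigr)$. This tends to 0, and is $O(I^{-1/2})$ if $\pi(w)=1+\sigma^2$ is finite. □

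### C.2 Proof of Part (b)

All estimates in this subsection are uniform in $j$ and $s$. Let $\bar f=f-\mu_j(f)$ and

$$F_j(u)=\mu_j(\bar f;W\le u)=-\mu_j(\bar f;W>u).$$

By (5), the covariance equals

$$H_{j,s}(fg)-\mu_j(f)H_{j,s}(g)+\int F_j(u)\Pi_u(g)\,d\lambda^s(u).\tag{15}$$

Since $\mu_j(f)\to0$ by (10), only the integral needs attention. Note that

$$|F_j|\le C,\qquad\int|F_j|\,d\lambda^s\le H_{j,s}(|\bar f|)\le H_{j,s}(1+|f|).\tag{16}$$

Fix a large $\ell$ and define

$$g_1=[g-\pi(g|w\le\ell)]1\{w\le\ell\},\qquad g_2=g-g_1,\qquad\beta=\frac{\pi(|g|;w>\ell)}{\pi(w\le\ell)}.$$

Because $\pi(g)=0$, we have $|\pi(g|w\le\ell)|\le\beta$. Because $k_u$ is nonincreasing in $w$, we have $k_u\le G(u)/\pi(w\le\ell)$ on $\{w>\ell\}$. Hence

$$|\Pi_u(g_2)|\le2\beta.\tag{17}$$

The variables $w^ig_1(\theta^i)$ are centered, with variance at most $\ell$. So

$$|\Pi(g_1;W\le u)|=\Bigl|E\Bigl[I^{-1}\sum_iw^ig_1(\theta^i);\,W\le u\Bigr]\Bigr|\le\sqrt{\ell P(W\le u)/I}.\tag{18}$$

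Let $m$ be a median of $S_I/I$. Then $m\to1$ and $G(m)\ge1/2-d_I\ge1/4$. For $u\ge m$, (18) gives $|\Pi_u(g_1)|\le4\sqrt{\ell/I}$. Below $m$ we have

$$\int_0^m|\Pi_u(g_1)|\,d\lambda(u)\le\Pi(|g_1|/W;W\le1/2)+4\sqrt{\ell/I}\int_{1/2}^m\sqrt{P(W\le u)}\,du.$$

This is $o(I^{-1/2})$, by Lemma A.3 and the fact that $P(W\le u)\to0$ for $u<1$. In view of (16) and (17), the integral in (15) is at most

$$(2\beta+o(1))H_{j,s}(1+|f|)+o(I^{-1/2})\,s\lambda(m)^{s-1}\tag{19}$$

in absolute value.

By (4), there is $c>0$ such that $P(W>m+cI^{-1/2})\ge1/3$ for large $I$. The same event then has $\mu_j$-probability at least $1/4$. Moreover $\lambda'(u)=G(u)/u^2\ge1/16$ a.e. on $[m,2]$. Therefore

$$H_{j,s}(1)\ge\frac14\left[\lambda(m)+\frac{c}{16\sqrt I}\right]^s\ge\frac{c}{64\sqrt I}\,s\lambda(m)^{s-1}.$$

The last term in (19) is thus $o(H_{j,s}(1))$. Since $\beta\to0$ as $\ell\uparrow\infty$, the claim follows. □

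## Appendix D Proofs of Theorem 3.3 and Corollary 3.1

Fix $s$. Write $a=a_I$, $\varepsilon=a/I$, and $\phi(y)=t(y)^s(1-t(y)^j)$. We drop the indices of $A_{j,s}$ and $B_{j,s}$.

By (2), $a\to\infty$ and $a^2=Iq(w^2\wedge a^2)$, so $\varepsilon\ge cI^{-1/2}$. Also $\varepsilon\to0$, since $Iq((w/(\delta I))^2\wedge1)\to0$ for each $\delta>0$ by dominated convergence. We always have $Iq(w>a)\le1$. If $\sigma<\infty$, then $\varepsilon\asymp I^{-1/2}$ and $Iq(w>a)\to0$.

### D.1 Preliminary Lemmas

**Lemma D.1.** *There is $c>0$ such that $P(W-W'\ge c\varepsilon)\ge c$ for large $I$.*

*Proof.* Let $\xi=w^1-w^2$, and let $k$ be a median of $w$ under $q$. Restricting to the event $\{w^1\ge2k,\ w^2\le k\}$ gives

$$E(\xi^2\wedge a^2)\ge[q(w^2\wedge a^2)-4k^2]/8.$$

Also $E(\xi^2\wedge a^2)\ge E(\xi^2\wedge1)>0$. These two bounds and (2) give $E[(\xi/a)^2\wedge1]\ge c/I$.

The average of $1-\cos(r\xi)$ over $r\in[0,1/a]$ is at least $c[(\xi/a)^2\wedge1]$. Hence some $r\in[0,1/a]$ satisfies $E\cos(r\xi)\le1-c/I$. Since $E\cos(r\xi)$ is the squared modulus of a characteristic function,

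$$E\cos(rI(W-W'))=[E\cos(r\xi)]^I\le e^{-c}.$$

As $rI\le1/\varepsilon$ and $1-\cos x\le2\wedge x^2$, we obtain $E[2\wedge((W-W')/\varepsilon)^2]\ge c$. The claim follows by symmetry. □

**Lemma D.2.** *Let $h\ge0$ with $\pi(h)=1$. For $j=\infty$,*

$$H_{j,s}(h)\asymp\varepsilon^s+A+B(h),$$

*and $H_{j,s}(h)\sim c_s\sigma^sI^{-s/2}+A+B(h)$ if $\sigma<\infty$. If $Eh(\theta_1)<\infty$ for some $I$, these statements hold uniformly in $j\in\mathbb N\cup\{\infty\}$.*

*Proof.* Under $E_h$, let $\theta^1$ have law $h\,d\pi$, and let $\theta^2,\dots,\theta^I$ have law $q$, all independently. Let $\bar W$ be their average weight. Define $\kappa(v)=D_j(v)\lambda(v)^s1\{v>1/2\}$. By Lemmas A.1 and A.3,

$$H_{j,s}(h)=E_h\kappa(\bar W)+o(\varepsilon^s).$$

*Step 1: truncation.* Let $b=q(w;w\le a)$, so that $b\to1$. Write $\bar W=b+Z+Y$, where

$$Z=I^{-1}\sum_i(w^i1\{w^i\le a\}-b),\qquad Y=\sum_iY_i,\qquad Y_i=I^{-1}w^i1\{w^i>a\}.$$

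Each particle contributes at most $\varepsilon$ in absolute value to $Z$. For $i\ge2$ the contribution is centered, with variance at most $\varepsilon^2/I$. Bernstein's inequality gives $E_h|Z|^p\le C_p\varepsilon^p$ for every $p>0$.

Let $N$ count the nonzero $Y_i$, and put

$$\nu=E_hN,\qquad p_0=q(w\le a)^I\,\pi(h;w\le a).$$

Then $\nu\le2$ and $p_0\ge1/4$ for large $I$. If $\sigma<\infty$, then $\nu\to0$ and $p_0\to1$.

*Step 2: a pointwise estimate.* Decompose $W=b+Z'+Y'$ in the same way, with all particles drawn from $q$. Then $E|Z'|\le\varepsilon$ and $P(Y'=0)\ge p_0$. Let $v=b+z+y>0$ with $y\ge0$. Since $v\lambda(v)=E(v-W)_+$,

$$p_0y-|z|-\varepsilon\le v\lambda(v)\le y+|z|+\varepsilon.\tag{20}$$

Fix a small $\delta>0$. Suppose first that $|z|+\varepsilon\le\delta y$. For large $I$ we then have $|v/(1+y)-1|\le\delta$. By (7) and (20), $\kappa(v)/\phi(y)$ lies between $p_0^s-C\delta$ and $1+C\delta$.

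Suppose instead that $|z|+\varepsilon>\delta y$. Then $\kappa(v)$ and $\phi(y)$ are both at most $C_\delta(|z|+\varepsilon)^s$. Here we use (20), the bound $D_j\le4$ on $(1/2,\infty)$, and $\phi(y)\le y^s$. Thus in all cases

$$(p_0^s-C\delta)\phi(y)-C_\delta(|z|+\varepsilon)^s\le\kappa(v)\le(1+C\delta)\phi(y)+C_\delta(|z|+\varepsilon)^s.\tag{21}$$

*Step 3: the event $N\ge1$.* Let $\Sigma=\sum_iE_h\phi(Y_i)$. By dominated convergence,

$$\pi(h\phi(w/I);w\le a)\le\varepsilon^s\pi(h(w/a)^s;w\le a)=o(\varepsilon^s).$$

Hence $\Sigma=(1-1/I)A+B(h)+o(\varepsilon^s)$.

Let $N_{-i}$ be the count $N$ with particle $i$ omitted. Since $\phi(ky)\le k^s\phi(y)$ for real $k\ge1$, comparison with the largest $Y_i$ gives $\phi(Y)\le\sum_i(1+N_{-i})^s\phi(Y_i)$. Here $N_{-i}$ is independent of $Y_i$, and $E_h(1+N_{-i})^s\le E_h2^{sN}\le\exp(2^s\nu)$. For a lower bound we restrict to $N=1$. We obtain

$$p_0\Sigma\le E_h\phi(Y)\le\exp(2^s\nu)\Sigma.$$

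Moreover $E_h[(|Z|+\varepsilon)^s;N\ge1]\le C\varepsilon^s\sqrt\nu$ by the Cauchy-Schwarz inequality. With a small fixed $\delta$, (21) now gives

$$c[A+B(h)]-C\varepsilon^s\le E_h[\kappa(\bar W);N\ge1]\le C[A+B(h)+\varepsilon^s].\tag{22}$$

If $\sigma<\infty$, let $I\uparrow\infty$ and then $\delta\downarrow0$. The middle term of (22) is then $(1+o(1))[A+B(h)]+o(\varepsilon^s)$.

*Step 4: the event $N=0$.* On this event (21) gives $\kappa(\bar W)\le C(|Z|+\varepsilon)^s$. So its contribution is $O(\varepsilon^s)$, and $\varepsilon^{-s}\kappa(\bar W)1\{N=0\}$ is bounded in $L^2$.

Suppose that $\sigma<\infty$. Then $\sqrt I(\bar W-1)$ converges in law to $\sigma\zeta$. By the central limit theorem and uniform integrability,

$$\sqrt I\,E(1+x/\sqrt I-W)_+\to\sigma\psi(x/\sigma).$$

The convergence is locally uniform in $x$, since these functions are 1-Lipschitz. By (7), $\sup_j|D_j(\bar W)-1|\to0$ in probability. As $\nu\to0$, it follows that

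$$I^{s/2}E_h[\kappa(\bar W);N=0]\to c_s\sigma^s.$$

With Step 3, this proves the lemma when $\sigma<\infty$.

*Step 5: the general lower bound.* Couple $\bar W$ with $W$ by changing only the first particle, and take $W'$ independent of both. Since $a\to\infty$, $(\bar W-W)/\varepsilon\to0$ in probability. By Lemma D.1, the event $\{\bar W-W'\ge c\varepsilon,\ 1/2<\bar W\le2\}$ has probability at least $c$. Hence

$$E_h[\lambda(\bar W);\,1/2<\bar W\le2]\ge c\varepsilon.$$

By (7), $D_j\ge1/4$ on $(1/2,2]$. Jensen's inequality therefore gives $E_h\kappa(\bar W)\ge c\varepsilon^s$. A convex combination of this bound and the lower bound in (22) gives $E_h\kappa(\bar W)\ge c[\varepsilon^s+A+B(h)]$. The matching upper bound follows from (22) and Step 4. □

### D.2 Completing the Proof of Theorem 3.3

Parts (a) and (b) follow from Theorem 3.2(a) and Lemma D.2 with $h=f^2$. For (c), Theorem 3.2(b) and (10) give, uniformly in $j$,

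$$\rho_{j,s}(f)=(1+o(1))H_{j,s}(f^2)+o(H_{j,s}(1)).$$

Now apply Lemma D.2 with $h=f^2$ and with $h=1$. □

### D.3 Proof of Corollary 3.1

(a) For $j=\infty$ and large $I$ we have $A\ge2^{-s}Iq(w>I)$ and $B(f^2)\ge2^{-s}\pi(f^2;w>I)$. So (3) is necessary by Theorem 3.3(b).

Conversely, assume (3). Its first condition implies $\pi(w>x)=o(x^{-s/2})$. Since $\phi(y)\le(y\wedge1)^s$, for $h=f^2$ and for $h=1$ we have

$$B(h)\le I^{-s}\int_0^Isx^{s-1}\pi(h;w>x)\,dx=o(I^{-s/2}).$$

If $s\le2$, then $A\le I^{1-s}a^{s-2}q(w^2;w>a)=o(I^{-s/2})$. If $s\ge3$, then

$$A\le I^{1-s}\int_0^Isx^{s-1}q(w>x)\,dx=o(I^{-s/2}).$$

These bounds are uniform in $j$, so Theorem 3.3 gives the claim.

(b) By (2), $a\asymp I^{1/(\alpha\wedge2)}$. Restricting to $I<w\le kI$, for a large fixed $k$, gives $A\ge cI^{1-\alpha}$. In the other direction,

$$A\le\varepsilon^s+CI^{1-s}\int_a^Ix^{s-1-\alpha}dx.$$

The last term is $O(I^{1-\alpha})$ if $s>\alpha$, and $O(\varepsilon^s)$ if $s<\alpha$. If $s=\alpha$, then $s\ge3$ and the term is $O(I^{1-s}\ln I)=o(\varepsilon^s)$.

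Splitting at $w=a$ and $w=I$ gives

$$B(1)\le\varepsilon^s+A+\pi(w>I)\le C(\varepsilon^s+I^{1-\alpha}).$$

Also $B(f^2)\le CB(1)$. Theorem 3.3 now yields $\rho_{j,s}(f)\asymp\varepsilon^s+I^{1-\alpha}$, uniformly in $j$. □

## Appendix E Proof of Theorem 3.4

We have $r_I\le2d_I\to0$, and (4) gives $r_I\ge cI^{-1/2}$. If $\sigma<\infty$, the central limit theorem and uniform integrability give $r_I\sim c_1\sigma/\sqrt I$.

Let $L(v)=v\lambda(v)=E(v-W)_+$. Summing a geometric series gives

$$\sum_{s\ge1}H_{\infty,s}(f^2)=\Pi\left(f^2\frac{\lambda(W)}{1-\lambda(W)}\right).\tag{23}$$

By (6), for any $\delta\in(0,1)$,

$$L(v)\le\frac{\lambda(v)}{1-\lambda(v)}\le\frac1{1-d_I}\left[\frac{L(v)}{1-\delta}+1\{v\le1-\delta\}\right].\tag{24}$$

Suppose that $\pi(wf^2)=\infty$. Under $\Pi$ we have $L(W)\ge W-1\ge w(\theta)/I-1$. So (23) is infinite for every $I$.

Suppose that $\pi(wf^2)<\infty$. The function $L$ is 1-Lipschitz, and $EL(W)=r_I$. Replacing the first weight in (1) by a weight drawn under $q$ therefore gives

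$$|\Pi(f^2L(W))-r_I|\le[\pi(wf^2)+1]/I=o(r_I).$$

The indicator in (24) contributes $o(r_I)$ by Lemma A.3. Letting $\delta\downarrow0$ shows that (23) is $(1+o(1))r_I$. In both cases Theorem 3.2(a) completes the proof. □

## Appendix F Proof of Theorem 3.5

The distance $\Delta_J$ is nondecreasing in $J$, and $1-e^{-c_1\sigma x}$ is a continuous distribution function on $[0,\infty)$. So it suffices to take $J=\lceil x\sqrt I\rceil$ for a fixed $x>0$.

Let $R_j=(1-W_j^*/W_{j-1}^*)_+$. Given all the proposals, the probability that none is rejected is

$$\Lambda=\prod_{j=2}^J(1-R_j).$$

Since $R_j\le2|W_j^*-W_{j-1}^*|+1\{W_{j-1}^*\le1/2\}$, we have $ER_j^2=O(1/I)$. The central limit theorem then gives $ER_j\sim c_1\sigma/\sqrt I$.

The variables $R_j$ and $R_k$ are independent when $|j-k|\ge2$. Hence $\sum_jR_j\to c_1\sigma x$ in $L^2$. Moreover $|\Lambda-\exp(-\sum_jR_j)|\le\sum_jR_j^2$, and the right-hand side tends to 0 in $L^1$. Thus $\Lambda\to e^{-c_1\sigma x}$ in $L^1$.

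By (8), the law of each $\theta_j^*$ is within $\pi(\tau)\le q(w^2)/I$ of $\pi$ in total variation. These variables are independent, so their joint law is within $Jq(w^2)/I=o(1)$ of $\pi^{\otimes J}$.

Write the law of $(g(\theta_1),\dots,g(\theta_J))$ as $\nu_0+\nu_1$, where $\nu_0$ is the part on which no rejection occurs. The preceding two paragraphs show that $\nu_0-e^{-c_1\sigma x}\pi_g^{\otimes J}$ tends to 0 in variation norm. The measure $\nu_1$ is carried by sequences with two equal neighbors. Since $\pi_g$ has no atoms, $\nu_1$ is singular with respect to $\pi_g^{\otimes J}$.

The common mass of $\nu_0+\nu_1$ and $\pi_g^{\otimes J}$ therefore tends to $e^{-c_1\sigma x}$. This mass equals $1-\Delta_J$. □
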